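# Lower Bounds for Estimating Sparse Precision Matrices from Available-Case Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a sparse Gaussian precision matrix can be estimated from available-case moments when each entry of an $n\times p$ data matrix is observed independently with a fixed probability $\gamma<1$. We show that no function of the pairwise-complete means, variances and covariances improves the error bounds of Kolar & Xing (2012) by more than a factor of order $1/(1-\gamma)$. In the element-wise and Frobenius norms this holds for row sparsity $9\le d\le p^{1/3}$ and $n\gtrsim(p+K^2d^2)\log^2p$, where $K$ measures conditioning. The spectral norm also needs $n\gtrsim pd\log p$. For bounded $d$, an estimator that uses the raw data is more accurate by a factor of order $K$. The main tool is an approximation to the likelihood ratio of the moments that does not depend on the smallest eigenvalue of the covariance matrix. It requires well-conditioned pairs of variables and $n\gtrsim p\log^2p$, and this sample size is optimal up to the logarithms.

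## 1. Introduction

The zeros of a precision matrix describe the conditional independences of a Gaussian vector, and many methods estimate this matrix under a sparsity assumption. Most of them read the data only through the sample covariance matrix. With complete data nothing is lost, because the sample mean and covariance are sufficient.

With missing values, a popular strategy is to estimate each covariance from the rows in which both variables are present and then run the same methods. Kolar & Xing (2012) proved rates of convergence for the graphical lasso applied to this available-case matrix and recommended it as an alternative to the EM algorithm of Städler & Bühlmann (2012). Their bounds deteriorate quickly as the covariance matrix approaches singularity. One may hope to repair this with a sharper analysis or a better second step. However, available-case moments need not be sufficient, so the loss may already occur in the first step.

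In this work, we show that it does, once $n$ is somewhat larger than $p$. We determine the optimal error of tests based on available-case moments and deduce lower bounds for all estimators built from them. For $\gamma$ bounded away from one, and in the range of parameters stated in Theorem 4, these match the bounds of Kolar & Xing (2012) in sample size, dimension, sparsity, conditioning and $\gamma$. For bounded sparsity, they exceed the error attainable from the raw data by a factor of the order of the condition number. Computing moments on $m$ variables at a time does not remove this loss if $d\ge3(m+1)$ and $n$ is somewhat larger than $p^{m-1}$.

We assume throughout that the data are Gaussian and that entries are missing completely at random, independently and at a common rate. The lower bounds hold even if the mean and this rate are known.

## 2. Problem setup and the plug-in estimator

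Let $x_1,\dots,x_n$ be i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$, forming the rows of $X$, and let $\Omega=\Sigma^{-1}$. The entry $x_{ia}$ is observed if $r_{ia}=1$, where $R=(r_{ia})$ has i.i.d. $\mathrm{Bern}(\gamma)$ entries independent of $X$, and $\gamma\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\max}$, $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the element-wise, Frobenius, spectral and maximum row sum norms.

With $\hat\mu_a$ the mean of the observed entries in column $a$, the available-case covariance matrix $\hat S$ has entries
$$\hat\sigma_{ab}=\frac{\sum_i r_{ia}r_{ib}(x_{ia}-\hat\mu_a)(x_{ib}-\hat\mu_b)}{\sum_i r_{ia}r_{ib}}.$$
The estimator mGLasso of Kolar & Xing (2012) is the graphical lasso with input $\hat S$.

Let $S$ be the support of $\Omega$ and $\Gamma=\Sigma\otimes\Sigma$. (Kolar & Xing print $\Omega\otimes\Omega$, but the theorem of Ravikumar et al. (2011) that they apply uses $\Sigma\otimes\Sigma$.) Let $\mathcal U(d,K)$ consist of all $\Omega\succ0$ with at most $d$ non-zero entries per row and
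$$\|\Gamma_{S^cS}\Gamma_{SS}^{-1}\|_\infty\le\tfrac13,\qquad \|\Sigma\|_\infty\le3,\qquad \|\Gamma_{SS}^{-1}\|_\infty\le2K^2,\qquad \max_a\omega_{aa}\le K.$$
Put $\rho_n=\sqrt{\log p/(n\gamma^2)}$. On this class, Theorem 2 and Corollary 4 of Kolar & Xing (2012) give, with high probability,
$$\|\hat\Omega-\Omega\|_{\max}\lesssim K^2\rho_n,\qquad \|\hat\Omega-\Omega\|_F\lesssim K^2\sqrt{pd}\,\rho_n,\qquad \|\hat\Omega-\Omega\|_2\lesssim K^2d\rho_n,\tag{1}$$
provided that $n\gamma^2\gtrsim K^8d^2\log p$. Their Corollary 3 gives support recovery when, in addition, all non-zero entries are $\gtrsim K^2\rho_n$ in absolute value.

## 3. Available-case procedures and related work

### 3.1. Procedures of order $m$

Fix $m\ge2$. For $A\subseteq\{1,\dots,p\}$ let $r_{iA}=\prod_{a\in A}r_{ia}$. Let $T$ be the collection of sums
$$\sum_i r_{iA}x_{ia},\qquad \sum_i r_{iA}x_{ia}x_{ib}\qquad(|A|\le m,\ a,b\in A).$$
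A procedure has *order $m$* if it is a measurable, possibly randomized, function of $(T,R)$. It may use the whole missingness pattern, the complete-case mean and covariance of every set of at most $m$ variables, and unlimited computation.

Order two includes pairwise-complete correlations and every function of $\hat S$. It also includes every function of the inverse probability weighted covariance matrix (Loh & Wainwright, 2012a; Lounici, 2014; Park et al., 2021), such as the projected and non-convex estimators compared by Fan et al. (2019).

For comparison we use an estimator of order $2d$, in the spirit of Misra et al. (2020). For $|A|=2d$, let $\hat S^A$ be the sample covariance matrix of the rows that are complete on $A$. Put $\tau=C_1\sqrt{d\log p/(n\gamma^{2d})}$ for a large absolute constant $C_1$. Let $\hat\Omega^{\rm loc}$ be any positive definite matrix with at most $d$ non-zero entries per row whose inverse $\hat\Sigma$ satisfies
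$$(1-\tau)\hat\Sigma_{AA}\preceq\hat S^A\preceq(1+\tau)\hat\Sigma_{AA}\quad\text{for all }|A|=2d.\tag{2}$$
If there is none, take the identity. This estimator is a statistical benchmark, and we make no claim about its running time.

### 3.2. Related work

It has long been observed that pairwise deletion can behave poorly for highly correlated variables (Haitovsky, 1968; Little, 1992). Those observations concern particular estimators.

Minimax lower bounds with missing values are known for covariance estimation (Lounici, 2014; Cai & Zhang, 2016) and for regression (Loh & Wainwright, 2012b; Wang et al., 2019; Risebrow & Berrett, 2026). The closest is due to Wang et al. (2019), who show that a factor $\gamma^{-2}$ is unavoidable for one regression coefficient under an unknown, well-conditioned design. For complete data, Cai et al. (2016) give minimax rates for sparse precision matrices with bounded condition number. All of these bounds apply to every estimator, so they cannot separate available-case procedures from others. We know of no earlier lower bound that does so in growing dimension.

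The obstacle is that $T$ has about $p^m$ coordinates and no tractable likelihood. Even with complete data, a Gaussian approximation to the sample covariance matrix in total variation needs $n\gg p^3$ (Jiang & Li, 2015; Bubeck et al., 2016). We instead compare the law of $T$ with an exponential tilt, using the integration by parts of Malliavin calculus (Nualart, 2006). Nourdin et al. (2013) use that technique for polynomial vectors of fixed dimension.

## 4. Theoretical results

We start with the information contained in $T$. Put $N=p^{m-1}$. Let $\mathcal C(\eta)$ be the set of $\Sigma\succ0$ with $\|\Sigma\|_2\le1$ whose $m\times m$ principal submatrices have all eigenvalues at least $\eta$. Its members can be arbitrarily close to singular. Unless stated otherwise, $c,C>0$ depend only on $(\gamma,m,\eta)$ and may change from line to line.

Let $\mathbb P_0,\mathbb P_1$ correspond to $\Sigma_0$ and $\Sigma_1=\Sigma_0+\Delta$. Define
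$$\mathcal I(\Delta)=\sup_\ell\frac{(\mathbb E_1\ell-\mathbb E_0\ell)^2}{\mathbb E\operatorname{Var}_0(\ell\mid R)},$$
where $\ell$ ranges over non-zero linear combinations of the coordinates of $T$. This is a quadratic form in $\Delta$. We write $\mathcal I(\Delta,\Delta')$ for its bilinear form.

**Lemma 1.** *For $\Sigma_0\in\mathcal C(\eta)$ and symmetric $\Delta$,*
$$\frac{\gamma}{\sqrt2}\|\Delta\|_F\le\sqrt{\mathcal I(\Delta)/n}\le\Lambda\|\Delta\|_F+C\|\operatorname{diag}\Delta\|_F,$$
*where $\Lambda$ depends only on $(\gamma,m,\eta)$. For $m=2$ we can take $\Lambda=\gamma/(\sqrt2\,\eta(1-\gamma))$.*

The next theorem shows that non-linear functions of $T$ carry essentially no further information.

**Theorem 2.** *Let $\Sigma_0,\Sigma_1\in\mathcal C(\eta)$, $\|\Delta\|_F\le\delta\le c/\sqrt N$ and $n\ge CN\log^2p$. There is a probability density $L_\Delta$ with respect to $\mathbb P_0$, whose logarithm is a linear function of $T$ plus a function of $R$, such that every $f(T,R)\in[0,1]$ satisfies*
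$$|\mathbb E_1f-\mathbb E_0[fL_\Delta]|\le C\big(\sqrt N\delta+\sqrt n\,\delta^2+n^{-1}\big).\tag{3}$$
*If also $\|\Delta'\|_F\le\delta$, then*
$$\mathbb E_0[L_\Delta L_{\Delta'}]\le\exp\{\mathcal I(\Delta,\Delta')+Cn\delta^3\}.\tag{4}$$

**Corollary 3.** *In the setting of Theorem 2, suppose that $n/N\to\infty$ and that $n\|\Delta\|_F^2$ stays bounded. Then the smallest sum of error probabilities of an order-$m$ test of $\Sigma_0$ against $\Sigma_1$ is $2\Phi(-\sqrt{\mathcal I(\Delta)}/2)+o(1)$, where $\Phi$ is the standard Normal distribution function.*

Thus available-case moments resolve $\Sigma$ only to absolute accuracy $n^{-1/2}$, even in directions of very small variance. Inversion magnifies this error by $K^2$.

**Theorem 4.** *There are $c_0,C>0$, depending only on $(\gamma,m)$, with the following property. Let $K\ge2$, $p\ge C$, $3(m+1)\le d\le p^{1/3}$ and $n\ge C(N+K^2d^2)\log^2p$. For every order-$m$ estimator, each of the events*
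$$\|\hat\Omega-\Omega\|_{\max}\ge c_0K^2\rho_n,\qquad \|\hat\Omega-\Omega\|_F\ge c_0K^2\sqrt{pd}\,\rho_n$$
*has probability at least $1/3$ for some $\Omega\in\mathcal U(d,K)$. If also $n\ge CNd\log p$, the same holds for*
$$\|\hat\Omega-\Omega\|_2\ge c_0K^2d\rho_n.$$
*For $m=2$, $c_0$ is an absolute constant times $1-\gamma$.*

The same proof covers support recovery, with no upper limit on $K$.

**Corollary 5.** *Let $K\ge2$, $p\ge C$, $n\ge CN\log^2p$ and $0<\kappa\le\min\{1/C,\,c_0K\rho_n\}$. Every order-$m$ procedure misidentifies the support with probability at least $3/4$ for some $\Omega\in\mathcal U(3m+3,K)$ whose non-zero entries are at least $\kappa K$ in absolute value. In particular, its non-zero partial correlations are at least $\kappa$ in absolute value.*

Two elementary facts put these bounds in context. The first shows that the raw data allow a smaller error.

**Proposition 6.** *Let $\Omega\succ0$ have at most $d\le p/2$ non-zero entries per row, and suppose that $\tau\le1/10$. With probability at least $1-1/p$,*
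$$|\hat\omega^{\rm loc}_{ab}-\omega_{ab}|\le5\tau\sqrt{\omega_{aa}\omega_{bb}}\quad\text{for all }a,b.$$

For fixed $d$ and $\gamma$, this gives (1) with $K$ in place of $K^2$. Thresholding the estimated partial correlations then recovers the graph from $O(\kappa^{-2}\log p)$ samples, whatever $K$ is. By Corollary 5, all pairwise procedures fail for small $\kappa$ when $Cp\log^2p\le n\le cK^2\kappa^{-2}\log p$.

The second fact shows that for $m=2$ the condition $n\gtrsim p\log^2p$ cannot be weakened by more than the logarithms.

**Proposition 7.** *Suppose that $p\to\infty$ and $C\log p\le n\le\gamma^2(1-\gamma)p/2$. With probability tending to one, $(\hat S,R)$ determines $Y=(r_{ia}(x_{ia}-\hat\mu_a))$ up to a global sign, and hence determines every $\hat S^A$.*

## 5. Proofs

We use three standard facts.

* **Matrix Chernoff bound** (Tropp, 2012). Consider a sum of independent positive semidefinite $q\times q$ matrices of norm at most $L$, whose mean has eigenvalues in $[\lambda_-,\lambda_+]$. The sum has eigenvalues in $[\lambda_-/2,2\lambda_+]$ with probability at least $1-2qe^{-\lambda_-/(8L)}$.
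* **Hypercontractivity** (O'Donnell, 2014, Ch. 10). A vector-valued polynomial of degree at most $m$ in independent $\mathrm{Bern}(\gamma)$ variables has $L^4$ norm at most $C$ times its $L^2$ norm.
* **Gaussian divergence** (Nualart, 2006, §1.3). For a standard Gaussian vector $\xi$, the adjoint of the gradient $D$ is $D^*u=\langle\xi,u\rangle-\operatorname{div}u$. It satisfies $\mathbb E(D^*u)^2\le\mathbb E|u|^2+\mathbb E|Du|^2$ and $\partial_jD^*u=u_j+D^*\partial_ju$.

### 5.1. Notation and proof of Lemma 1

Every linear combination of the coordinates of $T$ has the form $\sum_ih(r_i,x_i)$, where
$$h(r,x)=\tfrac12x^\top H(r)x+g(r)^\top x,\qquad H_{ab}=r_ar_b\phi_{ab}(r),\qquad g_a=r_a\psi_a(r).$$
Here $\phi_{ab}=\phi_{ba}$ is a polynomial of degree at most $m-|\{a,b\}|$ in the coordinates of $r$ outside $\{a,b\}$, and $\psi_a$ has degree at most $m-1$ in the coordinates other than $a$. Let $\mathcal H$ be the Euclidean space of such $h$, with $|h|^2=\sum_{a,b}\mathbb E\phi_{ab}^2+\sum_a\mathbb E\psi_a^2$. We regard $T$ as the element of $\mathcal H$ with $\langle T,h\rangle=\sum_ih(r_i,x_i)$.

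Put $\beta=\sqrt{\gamma(1-\gamma)}$ and $\varepsilon_a=(r_a-\gamma)/\beta$. The products $\varepsilon_B=\prod_{a\in B}\varepsilon_a$ are orthonormal. Cauchy–Schwarz in this basis gives, for all $r,z,x$,
$$\|H\|_F^2+|g|^2\le CN|h|^2,\qquad (z^\top Hx)^2\le CN|h|^2\Big(\frac{|z|^2|x|^2}{p}+\sum_az_a^2x_a^2\Big).\tag{5}$$

Define $Q(h)=\mathbb E\|\Sigma_0^{1/2}H\Sigma_0^{1/2}\|_F^2+\mathbb E|\Sigma_0^{1/2}g|^2$. We claim that
$$c|h|^2\le Q(h)\le|h|^2.\tag{6}$$
The upper bound is immediate. For the lower bound, give the term $\varepsilon_B$ of $\phi_{ab}$ the level $|B\cup\{a,b\}|$, and the term $\varepsilon_B$ of $\psi_a$ the level $|B|+1$. Split $h=h_1+\dots+h_m$ by level.

The matrix $H$ of $h_j$ has degree at most $j$ in $\varepsilon$. For $|A|=j$, its coefficient $M_A$ at $\varepsilon_A$ is supported on $A\times A$. The $(a,b)$ entry of $M_A$ is $\beta^{|\{a,b\}|}$ times the coefficient of $\varepsilon_{A\setminus\{a,b\}}$ in $\phi_{ab}$. Since $|A|\le m$, we have $\|\Sigma_0^{1/2}M_A\Sigma_0^{1/2}\|_F\ge\eta\|M_A\|_F$. The same argument applies to $g$. Lower levels contribute nothing in degree $j$, so
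$$\eta\beta^2|h_j|\le\sqrt{Q(h)}+\sum_{l>j}|h_l|.\tag{7}$$
Downward induction on $j$ proves (6).

By the Gaussian moment formulas,
$$\mathcal I(\Delta)=\frac n2\sup_h\frac{(\mathbb E\operatorname{tr}H\Delta)^2}{Q(h)},\qquad \mathbb E\operatorname{tr}H\Delta=\gamma^2\sum_{a\ne b}\Delta_{ab}\mathbb E\phi_{ab}+\gamma\sum_a\Delta_{aa}\mathbb E\phi_{aa}.$$
The upper bound of the lemma follows from (6). When $m=2$, the off-diagonal $\phi_{ab}$ belong to $h_2$, and (7) with $j=2$ gives the stated $\Lambda$. For the lower bound take $\phi_{ab}=\Delta_{ab}$ and $g=0$. Then $\mathbb E\operatorname{tr}H\Delta=\mathbb E\|H\|_F^2$ is at least both $Q(h)$ and $\gamma^2\|\Delta\|_F^2$. ∎

### 5.2. Proof of Theorem 2 and Corollary 3

We tilt $\mathbb P_0$ so that $T$ has nearly the same mean as under $\mathbb P_1$, and then interpolate between the tilted law and $\mathbb P_1$.

**Step 1: the tilt.** By (6) there is a unique $h_\Delta\in\mathcal H$ with $g=0$ whose matrix $H_\Delta$ satisfies
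$$\mathbb E\operatorname{tr}(H\Sigma_0H_\Delta\Sigma_0)=\mathbb E\operatorname{tr}(H\Delta)\quad\text{for all }h\in\mathcal H,\tag{8}$$
and $|h_\Delta|\le C\delta$. Put $F=\Sigma_0^{1/2}H_\Delta\Sigma_0^{1/2}$ and $F_i=F(r_i)$, and define $F'$ likewise from $\Delta'$. Then $\mathcal I(\Delta,\Delta')=\frac n2\mathbb E\operatorname{tr}FF'$. By (5), $\|F\|_F\le C\sqrt N\delta\le1/4$, and by hypercontractivity $\mathbb E\|F\|_F^4\le C\delta^4$. Set
$$L_\Delta=e^{\langle T,h_\Delta\rangle}\prod_i\det(I-F_i)^{1/2}.$$
Under the tilted law, $R$ is unchanged and, given $R$, the rows are independent $N(0,\Sigma_0^{1/2}(I-F_i)^{-1}\Sigma_0^{1/2})$. Each row contributes to $\mathbb E_0[L_\Delta L_{\Delta'}]$ the factor
$$\mathbb E\left[\frac{\det(I-F)\det(I-F')}{\det(I-F-F')}\right]^{1/2}=1+\tfrac12\mathbb E\operatorname{tr}FF'+O(\delta^3).$$
This proves (4).

**Step 2: interpolation.** Let
$$\Delta_i=\Sigma_1-\Sigma_0^{1/2}(I-F_i)^{-1}\Sigma_0^{1/2},\qquad \Sigma_{i,t}=\Sigma_1-(1-t)\Delta_i\quad(0\le t\le1).$$
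Let $\mathbb Q_t$ be the law under which $x_i\sim N(0,\Sigma_{i,t})$ independently given $R$. Then $\mathbb Q_0$ is the tilted law and $\mathbb Q_1=\mathbb P_1$. The pairs $(r_i,x_i)$ are i.i.d., and $\|\Sigma_{i,t}-\Sigma_0\|_2\le C\sqrt N\delta$ is as small a constant as we wish. Until the end of Step 4, expectations are under $\mathbb Q_t$ and all bounds are uniform in $t$.

Let $J_i:\mathbb R^p\to\mathcal H$ be the Jacobian of $T$ in $x_i$, so that $J_i^\top h=H(r_i)x_i+g(r_i)$. Put $J=(J_1,\dots,J_n)$. From (5) and the definition of $|h|$,
$$\|J_i\|_2^2\le CN(1+\max_ax_{ia}^2),\qquad \mathbb E[J_i^\top J_i\mid r_i]\preceq CN\,I,\qquad \mathbb EJ_iJ_i^\top\preceq2I.\tag{9}$$
Define $\mu=\sum_i\mu_i$ and $Z=\sum_iZ_i$ by
$$\langle\mu_i,h\rangle=\tfrac12\operatorname{tr}(H(r_i)\Delta_i),\qquad Z_i=J_i\Delta_iJ_i^\top.$$
We claim that
$$\mathbb E|\mu|^2\le C(n^2\delta^4+nN\delta^2),\qquad \mathbb E\|Z\|_F^2\le Cn^2N\delta^2.\tag{10}$$

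The matrix $\Delta_i$ differs from $\Delta-\Sigma_0H_\Delta(r_i)\Sigma_0$ by at most $2\|F_i\|_F^2$ in Frobenius norm. Hence $\mathbb E\|\Delta_i\|_F^2\le C\delta^2$, and (8) gives $|\mathbb E\mu_i|\le C\delta^2$. Also $|\mu_i|^2\le CN\|\Delta_i\|_F^2$ by (5). The first bound follows.

For the second, put $W=J_1^\top J_2$. Independence, Cauchy–Schwarz and (9) give
$$\|\mathbb EZ_1\|_F^2=\mathbb E\langle\Delta_1W,W\Delta_2\rangle\le\mathbb E\|\Delta_1W\|_F^2\le2\mathbb E\|J_1\Delta_1\|_F^2\le CN\delta^2.$$
Moreover, $\mathbb E\|Z_1\|_F^2\le CN^2\delta^2\log^2p\le CnN\delta^2$. This proves (10).

**Step 3: the Jacobian is well conditioned.** Call $R$ *good* if $\sum_i\|H(r_i)\|_F^2\le2n|h|^2$ for all $h$. Given $R$, put
$$\mathcal G(v)=\Big\{X:\ \|J\|_2\le v\sqrt n,\quad \sum_iJ_i\Sigma_0J_i^\top\succeq\frac n{v^2}I\Big\}.$$
There is a constant $v$ such that, for any fixed exponent $\nu$,
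$$\mathbb Q_t\{R\text{ is good and }X\in\mathcal G(v)\}\ge1-n^{-\nu},\tag{11}$$
provided that the constant in $n\ge CN\log^2p$ is large enough.

Indeed, by (6),
$$\mathbb E|\Sigma_0^{1/2}J_i^\top h|^2\ge Q(h)-C\sqrt N\delta|h|^2\ge c|h|^2.$$
Replace $J_i$ by zero when $\max_ax_{ia}^2>C\log n$. With probability at least $1-n^{-\nu}/2$ no $J_i$ changes, and the means of $J_iJ_i^\top$ and $J_i\Sigma_0J_i^\top$ change by at most $1/n$. The three conditions in (11) now concern sums of positive semidefinite matrices of norm at most $CN\log n$, in dimension $\dim\mathcal H\le Cn^2$. The matrix Chernoff bound gives (11).

Fix a good $R$. The map $J$ is affine in $X$. For $h\in\mathcal H$ and $V\in\mathbb R^{np}$,
$$\sum_{i,a}|(\partial_{x_{ia}}J^\top)h|^2\le2n|h|^2,\qquad \sum_{i,a}|(\partial_{x_{ia}}J)V|^2\le CN|V|^2.\tag{12}$$
The first bound is the definition of a good $R$. The second is (5) with $x=e_a$, summed over $a$.

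By (12), $J$ is $\sqrt{2n}$-Lipschitz in operator norm. Hence $\mathcal G(2v)$ contains a neighborhood of $\mathcal G(v)$ of constant radius $c$. Convolve the indicator of the $c/2$-neighborhood with a product of smooth densities on $[-c/(4n),c/(4n)]$. As $p\le n$, this gives a smooth function $\chi(X)\in[0,1]$ that equals one near $\mathcal G(v)$, is supported in $\mathcal G(2v)$, and has first and second derivatives of norm at most $Cn^4$.

**Step 4: integration by parts.** Keep $R$ fixed and good. By approximation, we may assume that $f$ is smooth and compactly supported in $T$. The Gaussian interpolation formula $\frac d{dt}\mathbb EG=\frac12\sum_i\mathbb E\langle\Delta_i,\nabla_{x_i}^2G\rangle$ gives
$$\frac d{dt}\mathbb E[\chi f]=\mathbb E\Big[\tfrac12\langle\chi Z,\nabla^2f\rangle+\Big\langle\chi\mu+\sum_iJ_i\Delta_i\nabla_{x_i}\chi,\nabla f\Big\rangle+\tfrac f2\sum_i\langle\Delta_i,\nabla_{x_i}^2\chi\rangle\Big].\tag{13}$$

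We remove the derivatives of $f$. Write $x_i=\Sigma_{i,t}^{1/2}\xi_i$ with $\xi$ standard Gaussian, and let $U$ be the Jacobian of $T$ in $\xi$. Because $\Sigma_{i,t}$ is close to $\Sigma_0$, on $\mathcal G(2v)$ we have
$$UU^\top=\sum_iJ_i\Sigma_{i,t}J_i^\top\succeq cnI.$$
Put $U^+=U^\top(UU^\top)^{-1}$. For smooth $\mathcal H$-valued $w$ that vanishes outside the support of $\chi$, define $\mathcal Aw=D^*(U^+w)$. Since $D(f\circ T)=U^\top\nabla f$,
$$\mathbb E\langle w,\nabla f\rangle=\mathbb E[f\,\mathcal Aw].$$
Applying this column by column, and then once more, gives $\mathbb E\langle\chi Z,\nabla^2f\rangle=\mathbb E[f\,\mathcal A\mathcal A(\chi Z)]$.

To bound $\mathcal A$, let $\|w\|_{(k)}^2=\sum_{j\le k}\mathbb E|D^jw|^2$, with Euclidean norms on all tensors. For an operator-valued function $M(\xi)$, let $[M]_j$ be the supremum of $|D^j(Mz)|$ over constant unit vectors $z$. The Leibniz rule gives
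$$[MM']_j\le\sum_l\binom jl[M]_l[M']_{j-l}.$$
On $\mathcal G(2v)$, (12) shows that $[U]_j$ and $[U^\top]_j$ are at most $C\sqrt n$ for $j\le1$. They vanish for $j\ge2$. Using $\partial(M^{-1})=-M^{-1}(\partial M)M^{-1}$, we obtain $[U^+]_j\le C/\sqrt n$ for $j\le2$. The two properties of $D^*$ now give
$$\|\mathcal Aw\|_{(k)}\le Cn^{-1/2}\|w\|_{(k+1)},\qquad k=0,1.$$

Given $R$, the vector $\mu$ is constant and $Z$ is a polynomial of degree two in $\xi$. The Hermite expansion therefore gives $\|Z\|_{(2)}\le C\|Z\|_{(0)}$. Every term that contains a derivative of $\chi$ vanishes on $\mathcal G(v)$ and is bounded by $C$ times a fixed power of $n$. By (11) with $\nu$ large, these terms contribute at most $C/n$ after averaging over good $R$.

The average over good $R$ of the absolute value of (13) is thus at most
$$\frac Cn(\mathbb E\|Z\|_F^2)^{1/2}+\frac C{\sqrt n}(\mathbb E|\mu|^2)^{1/2}+\frac Cn.$$
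Insert (10), integrate over $t$, and use (11) at $t=0,1$ to remove $\chi$ and the restriction to good $R$. This proves (3). ∎

*Proof of Corollary 3.* By (3), the smallest sum of error probabilities is $\mathbb E_0\min(1,L_\Delta)+o(1)$. Moreover,
$$\log L_\Delta=\tfrac12\sum_i\big(x_i^\top H_\Delta(r_i)x_i-\operatorname{tr}F_i\big)-\tfrac14\sum_i\operatorname{tr}F_i^2+O_P(n\delta^3).$$
The first term is a centered i.i.d. sum with variance $\mathcal I=\mathcal I(\Delta)$, whose third absolute moments add up to $O(n\delta^3)=o(1)$. The second term is $-\mathcal I/2+o_P(1)$. Along any subsequence on which $\mathcal I$ converges, $\log L_\Delta$ is therefore asymptotically $N(-\mathcal I/2,\mathcal I)$, and the formula follows. ∎

### 5.3. Proof of Theorem 4 and Corollary 5

**The models.** We use blocks of $b=m+1$ variables whose sum is nearly zero. Put
$$w=b^{-1/2}\mathbf 1_b,\qquad \Pi=ww^\top,\qquad k=\Big\lfloor\frac{d-b}{2b}\Big\rfloor,\qquad s=\Big\lfloor\frac p{2bk}\Big\rfloor,\qquad u=ks.$$
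Then $k\ge d/(6b)$, $s\ge p^{2/3}/2$ and $u\ge p/(4b)$.

Let $\Theta$ be a symmetric $2u\times2u$ matrix with zero diagonal, at most $2k$ non-zero entries per row, and $\|\Theta\|_\infty\le1/10$. With $\Psi=(I+\Theta)^{-1}$, set
$$\Omega=I\otimes(I-\Pi)+K(I+\Theta)\otimes\Pi,\qquad \Sigma=I\otimes(I-\Pi)+K^{-1}\Psi\otimes\Pi,$$
both padded with an identity block to size $p$. A vector $z\in\mathbb R^b$ with at most $m$ non-zero entries has $z^\top(I-\Pi)z\ge|z|^2/b$. Hence $\Sigma\in\mathcal C(1/b)$.

We check that $\Omega\in\mathcal U(d,K)$. Each row has at most $b(2k+1)\le d$ non-zero entries, and $\omega_{aa}\le K$. Factor $\Sigma=\bar\Sigma B$, where
$$\bar\Sigma=I+(\Psi-I)\otimes\Pi,\qquad B=I\otimes(I-\Pi+K^{-1}\Pi).$$
We have $\|\bar\Sigma-I\|_\infty\le1/9$, $\|B\|_\infty\le2$ and $\|B^{-1}\|_\infty=K$. Thus $\|\Sigma\|_\infty\le3$, and $\bar\Gamma=\bar\Sigma\otimes\bar\Sigma$ satisfies $\|\bar\Gamma-I\|_\infty\le1/4$. The support $S$ is a union of full blocks, so $B\otimes B$ preserves both $S$ and $S^c$. Therefore
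$$\|\Gamma_{S^cS}\Gamma_{SS}^{-1}\|_\infty=\|\bar\Gamma_{S^cS}\bar\Gamma_{SS}^{-1}\|_\infty\le\tfrac13,\qquad \|\Gamma_{SS}^{-1}\|_\infty\le\tfrac43K^2.$$

**The prior.** Divide the $2u$ blocks into $u$ left and $u$ right vertices, and the right vertices into $k$ groups of size $s$. In a *configuration*, each left vertex chooses one neighbor in each group, and no right vertex is chosen more than $2k$ times. Draw a configuration uniformly and give each edge of $\Theta$ the weight
$$\theta=\frac K{4\Lambda}\sqrt{\frac{\log p}n},$$
with $\Lambda$ from Lemma 1 at $\eta=1/b$. The sample size condition makes $k\theta$ as small a constant as we wish. Given all other choices, a choice is uniform on at least $s/2$ vertices.

Suppose that edges are added at a left vertex $j$, changing $\Theta$ by $E=\theta(e_jz^\top+ze_j^\top)$, where $z$ is supported on the right vertices. The change in $\Sigma$ and its linearization are
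$$\Delta=-K^{-1}\big[(I+\Theta+E)^{-1}E\Psi\big]\otimes\Pi,\qquad \Delta^{\rm lin}(z)=-K^{-1}[\Psi E\Psi]\otimes\Pi.$$
Both have Frobenius norm at most $1.75\,\theta|z|/K$. Since $E$ has zero diagonal, their diagonals have norm at most $Ck\theta\cdot\theta|z|/K$. Lemma 1 gives, for both,
$$\mathcal I\le4n\Lambda^2\theta^2|z|^2/K^2=\tfrac14|z|^2\log p.\tag{14}$$
For $\Delta^{\rm lin}$ this holds for all real $z$.

**Element-wise and Frobenius norms.** Fix one choice and condition on the others. Let $\mathbb P_0$ be the model with this edge removed. Let $\mathbb P_a$, $a\in\mathcal S$, be the possible completions, so $|\mathcal S|\ge s/2$. Here $\delta^2\le C\log p/n$, so the error in (3) is at most $1/8$. By (4) and (14), $\mathbb E_0L_a^2\le2p^{1/4}$. For any order-$m$ guess $\hat a$, Cauchy–Schwarz gives
$$\frac1{|\mathcal S|}\sum_a\mathbb P_a(\hat a=a)\le\frac18+\Big(\frac{2p^{1/4}}{|\mathcal S|}\Big)^{1/2}\le\frac14.\tag{15}$$

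Given $\hat\Omega$, guess the neighbor of $j$ in each group by maximizing $w^\top\hat\Omega_{ja}w$ over $a$, where $\hat\Omega_{ja}$ is the $(j,a)$ block. The true value is $K\theta$ at the neighbor and zero elsewhere. A wrong guess therefore forces an error of at least $K\theta/2$ in one of these values. By (15), with probability at least $1/2$, at least half of the $uk$ guesses are wrong. On that event
$$\|\hat\Omega-\Omega\|_{\max}\ge\frac{K\theta}{2b},\qquad \|\hat\Omega-\Omega\|_F\ge K\theta\sqrt{uk/8}.$$

**Spectral norm.** We use the two-directional construction of Cai & Zhou (2012). Draw independent fair bits $\zeta_j$, and keep the edges of left vertex $j$ only if $\zeta_j=1$. Condition on the bits and choices of all other left vertices. Let $\mathbb P_0$ be the model with $\zeta_j=0$. When $\zeta_j=1$, the indicator $z$ of the neighbors of $j$ consists of $k$ independent choices, each uniform on at least $s/2$ vertices.

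Now $\delta^2\le Ck\log p/n$. Our assumptions make $\sqrt N\delta$, $\sqrt n\delta^2$ and $n\delta^3$ as small as we wish. The same is true of
$$\sqrt n\,\|\Delta-\Delta^{\rm lin}(z)\|_F\le C\sqrt n\,k\theta^2/K\le CKk\log p/\sqrt n.$$
The linearized covariance also belongs to $\mathcal C(1/b)$. By Lemma 1, (3) and (4), replacing $\Delta$ by $\Delta^{\rm lin}(z)$ changes the law of $(T,R)$ by at most $1/30$ in total variation. By (3), replacing that law by the tilt $L_z=L_{\Delta^{\rm lin}(z)}$ costs at most another $1/30$.

By (14), $\mathcal I(\Delta^{\rm lin}(z),\Delta^{\rm lin}(z'))=z^\top Mz'$ for a matrix $0\preceq M\preceq\lambda I$, where $\lambda=\frac14\log p$. For independent copies $z,z'$ and every $l$,
$$\mathbb E(z^\top Mz')^l=\langle\mathbb Ez^{\otimes l},M^{\otimes l}\mathbb Ez^{\otimes l}\rangle\le\mathbb E(\lambda z^\top z')^l.$$
Hence (4) gives
$$\mathbb E_0(\mathbb E_zL_z)^2\le e^{Cn\delta^3}\,\mathbb Ee^{\lambda z^\top z'}\le\exp\{Cn\delta^3+2kp^{1/4}/s\}.$$
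Since $k/s\le2p^{-1/3}$, this is close to one, and the mixture of tilts is within $1/30$ of $\mathbb P_0$. The laws of $(T,R)$ under $\zeta_j=0$ and $\zeta_j=1$ are thus within $1/10$ in total variation. Every order-$m$ guess of $\zeta_j$ errs with probability at least $0.45$. So with probability at least $1/3$, at least $u/10$ bits are guessed wrongly.

Let $y=\mathbf 1_{\rm right}\otimes w$. Then $|y|^2=u$ and $(e_j\otimes w)^\top\Omega y=K\theta k\zeta_j$. Guess $\zeta_j$ by thresholding $(e_j\otimes w)^\top\hat\Omega y$ at $K\theta k/2$. On the event above,
$$\|\hat\Omega-\Omega\|_2\ge|(\hat\Omega-\Omega)y|/|y|\ge K\theta k/\sqrt{40}.$$

Finally, $K\theta=\gamma K^2\rho_n/(4\Lambda)$, which equals $\frac{\sqrt2}{12}(1-\gamma)K^2\rho_n$ for $m=2$. An event with probability at least $1/3$ under the prior has at least that probability under some model in its support. This proves Theorem 4. ∎

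*Proof of Corollary 5.* Take $d=3b$, so that $k=1$, and use the weight $\theta=b\kappa$. If $c_0\le\gamma/(4b\Lambda)$, this is no larger than the previous weight. It is also a small constant, which is all that the derivation of (15) used besides $n\ge CN\log^2p$. The non-zero entries of $\Omega$ are at least $\min\{K\theta,K-1\}/b=\kappa K$ in absolute value, apart from the padding, whose diagonal we now set to $K$. For that last change, note that rescaling independent variables by a known factor does not affect the information in $(T,R)$, and keeps $\Omega$ in $\mathcal U(d,K)$. The support determines every choice, so (15) gives the claim. ∎

### 5.4. Proofs of Propositions 6 and 7

*Proof of Proposition 6.* We take a union bound over at most $p^{2d}$ sets $A$. The binomial Chernoff bound and concentration of Gaussian sample covariances (Davidson & Szarek, 2001) show that, with probability at least $1-1/p$, each $A$ has at least $n\gamma^{2d}/2$ complete rows and the true $\Sigma$ satisfies (2).

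On this event the eigenvalues of $\hat\Sigma_{AA}$ relative to $\Sigma_{AA}$ lie between $\frac{1-\tau}{1+\tau}$ and $\frac{1+\tau}{1-\tau}$. For $y,z$ supported on $A$, it follows that
$$|y^\top(\Sigma-\hat\Sigma)z|\le3\tau(y^\top\hat\Sigma y)^{1/2}(z^\top\Sigma z)^{1/2}.$$
Apply this to column $a$ of $\hat\Omega$ and column $b$ of $\Omega$. Since $\hat\Omega-\Omega=\hat\Omega(\Sigma-\hat\Sigma)\Omega$, we get $|\hat\omega_{ab}-\omega_{ab}|\le3\tau\sqrt{\hat\omega_{aa}\omega_{bb}}$. The case $a=b$ gives $\hat\omega_{aa}\le2\omega_{aa}$, and the claim follows. ∎

*Proof of Proposition 7.* We find sparse rows inside a row space, as in Spielman et al. (2012). With probability tending to one, two things hold by the Chernoff bound. First, every pair of variables is observed together at least once. Second, for all distinct rows $i,j,l$, at least $n$ columns are missing in row $i$ and observed in rows $j$ and $l$.

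The first property implies that $(\hat S,R)$ determines $Y^\top Y$, and hence the row space of $Y$. Given $R$, the matrix $Y$ has a density on the space of matrices that are supported on $R$ and have zero column sums.

Let $M_i$ be the set of columns missing in row $i$. Order the other rows. To each consecutive pair $j,l$, assign a distinct column of $M_i$ that is observed in both, and set it equal to $e_j-e_l$. This exhibits a matrix in the space whose columns in $M_i$ have rank $n-2$. The same therefore holds for $Y$ almost surely.

It follows that $\alpha^\top Y$ vanishes on $M_i$ exactly when $\alpha\in\operatorname{span}(\mathbf 1,e_i)$. So row $i$ is, up to scale, the only vector of the row space that vanishes on $M_i$. The only linear relation among the rows is that they sum to zero, which fixes their relative scales. Then $Y^\top Y$ fixes the common scale up to sign. ∎

## 6. Discussion and extensions

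In the range covered by Theorem 4 and by (1), and for $\gamma$ bounded away from one, mGLasso is rate optimal on $\mathcal U(d,K)$ among all pairwise procedures. No change of penalty, projection or debiasing step that reads only pairwise moments can remove the factor $K^2$. For bounded $d$, moments of $2d$ variables at a time reduce it to $K$.

More data can also make the summary less useful. Take $K=p$, $d=9$ and a small fixed $\kappa$. The graph can be recovered from $(\hat S,R)$ when $C\log p\le n\le cp$, but not when $Cp\log^2p\le n\le cp^2\log p$. This is possible because the moments of a sample need not determine those of a subsample.

Three questions remain open. First, we do not treat the range $cp\le n\le Cp\log^2p$, nor do we know whether the extra factor $d$ in the sample size condition for the spectral norm is needed. Second, the constants in our sample size conditions depend on $\gamma$, and we have not tracked them as $\gamma\to0$. Third, the lower bound requested by Kolar & Xing (2012) concerns all estimators, whereas ours concerns available-case procedures. Proposition 6 shows that the two problems have different answers, and we have not determined the unrestricted rate jointly in $K$, $d$ and $\gamma$.
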